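\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{parskip}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}_{++}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Natural gradient flows are Hessian-Riemannian flows]
{Natural Gradient Flows are Hessian-Riemannian Gradient Flows in $C^1$ Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hessian-Riemannian gradient descent is known to be a special case of natural gradient descent. We prove the converse for the underlying flows. Every continuous Riemannian metric on a convex domain becomes exactly the Hessian of a Legendre function after a $C^1$ change of variables, which can be taken uniformly close to the identity. Hence every natural gradient flow on such a domain is a mirror flow, and one change of variables serves all objective functions. For smooth changes of variables this is known to fail in dimension three and higher. Locally, for $C^2$ metrics, we obtain changes of variables of class $C^{1,\alpha}$ for every $\alpha<1/4$, in every dimension. For the Wasserstein metric on Gaussian measures in $\R^d$, $d\geq3$, we show that no $\alpha>3/4$ is possible, whatever step size rule is used.
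\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
We study the relation between two families of preconditioned methods for the problem
\begin{equation}\label{minp}
\min_{\theta\in\Theta}L(\theta),
\end{equation}
where $\Theta\subset\R^n$ is open and $L\in C^1(\Theta)$. Both families use the iteration $\theta_{k+1}=\theta_k-\eta_kG(\theta_k)^{-1}\nabla L(\theta_k)$, with $G$ symmetric and positive definite, and so both discretize the flow
\begin{equation}\label{ngf}
\dot\theta=-G(\theta)^{-1}\nabla L(\theta).
\end{equation}
In natural gradient descent (NGD) \cite{A98}, $G$ is an information matrix, inherited for instance from the Fisher or the Wasserstein metric on a space of densities. No particular structure is required of it. In Hessian-Riemannian gradient descent (HRGD) \cite{ABB04}, one takes $G=\nabla^2h$ for a convex function $h$. Then \eqref{ngf} is the mirror flow $\frac{d}{dt}\nabla h(\theta)=-\nabla L(\theta)$, which comes with dual coordinates and a Bregman divergence.

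Liu, Nurbekyan, Tian and Yang \cite{LNTY} equip both methods with a step size driven by an energy variable, in an algorithm called AEPG. They also unify the two methods by showing that HRGD, with or without affine constraints, is an NGD. In fixed coordinates the inclusion is strict, because few matrix fields are Hessians. However, the flow \eqref{ngf} does not depend on the choice of coordinates, and this invariance is the main reason for using natural gradients. The converse should therefore be posed as follows:

\begin{center}
{\sl Is every natural gradient flow a Hessian-Riemannian gradient flow in suitable coordinates?}
\end{center}

Writing $\theta=\chi(x)$, we are asking for a diffeomorphism $\chi$ and a function $h$ such that
\begin{equation}\label{main}
\nabla^2h(x)=D\chi(x)^\top G(\chi(x))\,D\chi(x).
\end{equation}
This is also a basic problem of information geometry, where it asks which Riemannian metrics are dually flat \cite{AN00}. The system has $n(n+1)/2$ equations and $n+1$ unknowns. Amari and Armstrong \cite{AA14} proved that for $n\geq3$ and generic $G$ it has no smooth solution, even locally.

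The algorithms do not need smooth solutions. In \cite{LNTY}, HRGD is formulated for a $C^1$ objective and a $C^2$ function $h$, and these are the regularities produced by a $C^1$ solution $\chi$ of \eqref{main}. We find that the answer changes with the regularity of $\chi$:
\begin{enumerate}[leftmargin=*]
\item In the class $C^1$, equation \eqref{main} has a global solution for every continuous $G$ on a convex domain. If $G\in C^2$, it has local solutions in $C^{1,\alpha}$ for all $\alpha<1/4$.
\item In the class $C^{1,\alpha}$ with $\alpha>3/4$, there is a curvature obstruction. The Wasserstein information matrix of the Gaussian family in $\R^d$ meets this obstruction exactly when $d\geq3$.
\end{enumerate}

\subsection{Contributions}
Our results are the following.
\begin{enumerate}
\item {\bf Every Metric is Hessian.} We solve \eqref{main} globally, with $h$ of Legendre type and $\chi$ arbitrarily close to the identity in the uniform norm (Theorem~\ref{thm:global}). The metric may degenerate or blow up at the boundary at any rate.
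\item {\bf Equivalence of NGD and HRGD.} On domains diffeomorphic to $\R^n$, the two classes of flows coincide up to a change of variables (Theorem~\ref{thm:flow}). HRGD with any small steps, including those of AEPG, tracks the natural gradient trajectory (Proposition~\ref{prop:aepg}).
\item {\bf A Regularity Threshold.} We construct local solutions with a H\"older exponent independent of the dimension (Theorem~\ref{thm:holder}). We also show that the vanishing of the first Pontryagin form, which is necessary for smooth solutions, remains necessary above the exponent $3/4$ (Theorem~\ref{thm:rigid}).
\item {\bf The Wasserstein Metric.} For Gaussian measures in $\R^d$, the Wasserstein natural gradient flow is locally a mirror flow in smooth coordinates if and only if $d\leq2$ (Theorem~\ref{thm:W}).
\end{enumerate}

\subsection{Review of Related Literature}
Raskutti and Mukherjee \cite{RM15} identified mirror descent with a natural gradient method in dual coordinates. Gunasekar, Woodworth and Srebro \cite{GWS21} derived mirror descent from the flow \eqref{ngf}. They discuss whether a reparametrization can turn a metric into a Hessian, and refer to \cite{AA14} for the negative answer. The different problem of writing a mirror flow as a Euclidean gradient flow is treated in \cite{AW20,LWLA22}.

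The closest earlier work is \cite{AA14}. Besides the generic nonexistence result, it shows that the Pontryagin forms of a smooth Hessian metric vanish, and that analytic metrics on surfaces are locally Hessian. Bryant \cite{Br24} extended the last statement to smooth metrics on surfaces. We know of no earlier existence theorem for general metrics when $n\geq3$. For the Wasserstein metric, the connection dual to the mixture connection is known to have torsion; see \cite{DA25}. This rules out one particular affine structure, whereas Theorem~\ref{thm:W} concerns all of them.

Our method is convex integration, introduced by Nash \cite{N54} and Kuiper \cite{K55} for isometric embeddings and developed by Gromov \cite{G86}. Equation \eqref{main} says that $(x,\nabla h(x))$ is an isometric Lagrangian embedding into $\R^{2n}$ with the indefinite metric $dx\cdot dy$. For Euclidean targets, a symplectic variant of Nash's theorem appears in \cite{DL02}. The organization of our $C^1$ proof into steps and stages is Nash's. The use of mollification in the H\"older scheme, and of a quadratic commutator estimate for rigidity, follows Conti, De Lellis and Sz\'ekelyhidi \cite{CDS12}; the estimate goes back to \cite{CET94}. We also borrow the idea of diagonalizing the error from \cite{DIS18}, and that of absorbing oscillatory errors in a symmetric gradient from \cite{CHI25}. The new ingredients are an oscillation that stays within the class of Hessian metrics (Lemma~\ref{lem:step}), and a way to remove the whole error with two frequencies in any dimension (Lemma~\ref{lem:stageH}).

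\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the associated operator norms, $e_i$ for the standard basis vectors, and $\Sp^n$ for the cone of symmetric positive definite matrices. The relation $A\succ B$ means $A-B\in\Sp^n$. Inequalities between functions are pointwise. The pullback of $G$ by a $C^1$ map $\chi$ is $\chi^*G=D\chi^\top(G\circ\chi)D\chi$, so that $(\Psi\circ\chi)^*=\chi^*\Psi^*$. Mollification always uses one fixed smooth, even, nonnegative kernel supported in the unit ball.

\subsection{Organization}
Section~\ref{sec:theory} contains the existence and rigidity theorems for \eqref{main}. Section~\ref{sec:ngd} translates them into statements on NGD, HRGD and AEPG. The Wasserstein metric is treated in Section~\ref{sec:W}, and Section~\ref{sec:disc} discusses what remains open. The two iterations are carried out in Appendix~\ref{app:proofs}. Appendix~\ref{app:h0} builds the initial potential, and Appendix~\ref{app:P} contains a curvature computation.

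\section{Hessian representations and theoretical results}\label{sec:theory}

\subsection{Assumptions}
A \emph{metric} on a nonempty open set $\Theta\subset\R^n$ is a continuous map $G:\Theta\to\Sp^n$. A \emph{Hessian representation} of $G$ is a pair $(\chi,h)$, where $\chi:\Omega\to\Theta$ is a $C^1$ diffeomorphism from an open set $\Omega\subset\R^n$, $h\in C^2(\Omega)$, and $\nabla^2h=\chi^*G$. A pair is \emph{of class $C^{1,\alpha}$} if $\chi\in C^{1,\alpha}_{\rm loc}$ and $h\in C^{2,\alpha}_{\rm loc}$.

As in \cite{ABB04,LNTY}, a function $h\in C^2(\Omega)$ on an open convex set is of \emph{Legendre type} if it is strictly convex and $\|\nabla h\|\to\infty$ along every sequence converging to a point of $\partial\Omega$.

\subsection{$C^1$ coordinates}
By a \emph{smooth pair} we mean a $C^\infty$ diffeomorphism $\chi$ of $\Theta$ together with a function $h\in C^\infty(\Theta)$. It represents the matrix field
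\[
H[\chi,h]:=(\chi^{-1})^*\nabla^2h .
\]
We start with $H[\chi,h]$ too large and decrease it to $G$. The mechanism can be seen on the line. Adding a rapid oscillation of mean zero to $h''$ hardly changes $h$ or $h'$, but it decreases the length $\int\sqrt{h''}\,dx$, because the square root is concave. Reparametrizing by arc length then hides the oscillation. The next lemma does this in one direction of $\R^n$.

\begin{lemma}\label{lem:step}
Let $(\chi,h)$ be a smooth pair, $a\in C_c^\infty(\Theta)$ and $\|\xi\|=1$. Assume that
\[
g:=H[\chi,h]-a^2\xi\xi^\top\succ0,
\]
and set $b=|a|\,\|g^{-1}\|^{1/2}$. For all large $\lambda$ there are a smooth diffeomorphism $\Psi$ of $\Theta$ and a function $u\in C^\infty(\Theta)$ such that
\begin{gather}
H[\Psi\circ\chi,\;h+u\circ\chi]=g+O(\lambda^{-1}),\label{step1}\\
\|\Psi-\id\|+|u|+\|\nabla u\|=O(\lambda^{-1}),\qquad \|D\Psi-I\|\leq2(b+b^2)+O(\lambda^{-1}).\label{step2}
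\end{gather}
The $O$-terms are uniform on $\Theta$ and vanish outside $\supp a$.
\end{lemma}
\begin{proof}
For $t\in\R$ put $\beta=t/\sqrt{2+t^2}$ and consider the Poisson kernel
\[
p(t,s)=\frac{1-\beta^2}{1-2\beta\cos s+\beta^2}=1+2\sum_{k\geq1}\beta^k\cos ks>0 .
\]
Its mean in $s$ is $1$, and the mean of $p^2$ is $1+2\beta^2/(1-\beta^2)=1+t^2$. Hence there are smooth functions $\gamma(t,s)$ and $\psi(t,s)$, periodic and of mean zero in $s$, with
\[
\partial_s\gamma=p-1,\qquad \partial_s^2\psi=p^2-1-t^2 .
\]
Both vanish at $t=0$. Moreover $|p-1|\leq2|\beta|/(1-|\beta|)\leq2(|t|+t^2)$.

Define the smooth functions $q=\xi^\top g^{-1}\xi$, $t=a\sqrt q$ and $V=g^{-1}\xi/q$ on $\Theta$. They satisfy $\xi^\top V=1$, $gV=\xi/q$ and $V^\top gV=1/q$. Set
\[
\Psi(\theta)=\theta+\frac{1}{\lambda}\gamma(t,\lambda\xi^\top\theta)\,V,\qquad
u(\theta)=\frac{1}{\lambda^2q}\,\psi(t,\lambda\xi^\top\theta).
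\]
With $p$ evaluated at $(t,\lambda\xi^\top\theta)$, we have
\[
D\Psi=I+(p-1)V\xi^\top+O(\lambda^{-1}),\qquad \det D\Psi=p+O(\lambda^{-1}).
\]
Since $q\leq\|g^{-1}\|$ and $\|V\|^2\leq\|g^{-1}\|/q$, this gives \eqref{step2}. For large $\lambda$, the matrix $(D\Psi)^{-1}$ exists and is bounded independently of $\lambda$. Extended by the identity, $\Psi$ is a proper local diffeomorphism of $\R^n$, hence a diffeomorphism. It fixes every point outside $\supp a$, so it maps $\Theta$ onto $\Theta$.

Up to $O(\lambda^{-1})$, we now have
\[
\Psi^*g=g+\frac{2(p-1)+(p-1)^2}{q}\,\xi\xi^\top
=g+\frac{t^2}{q}\,\xi\xi^\top+\frac{p^2-1-t^2}{q}\,\xi\xi^\top
=H[\chi,h]+\nabla^2u .
\]
Since $\nabla u=O(\lambda^{-1})$, the chain rule gives $\nabla^2(u\circ\chi)=\chi^*\big(\nabla^2u+O(\lambda^{-1})\big)$. Therefore
$\nabla^2(h+u\circ\chi)=\chi^*\big(\Psi^*g+O(\lambda^{-1})\big)$, and \eqref{step1} follows from the bound on $(D\Psi)^{-1}$.
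\end{proof}

\begin{theorem}[Global Hessian representation]\label{thm:global}
Let $G$ be a metric on an open convex set $\Theta\subset\R^n$, and let $\varepsilon:\Theta\to(0,\infty)$ be continuous.
\begin{itemize}
\item[(i)] If $h_0\in C^\infty(\Theta)$ and $\nabla^2h_0\succ G$, then $G$ has a Hessian representation $(\chi,h)$ with $\Omega=\Theta$ and
\[
\|\chi-\id\|+|h-h_0|+\|\nabla h-\nabla h_0\|\leq\varepsilon .
\]
\item[(ii)] Without further assumptions, $G$ has a Hessian representation with $\Omega=\Theta$ and $\|\chi-\id\|\leq\varepsilon$, in which $h$ is of Legendre type and $\nabla h:\Theta\to\R^n$ is a $C^1$ diffeomorphism.
\end{itemize}
\end{theorem}
\begin{proof}
For (i), we split the error $H[\chi,h]-G$ into rank-one terms and remove them by Lemma~\ref{lem:step}. Removing an error of size $\delta$ changes $D\chi$ by about $\sqrt\delta$, so the process converges in $C^1$. The details are in Appendix~\ref{app:C1}. Part (ii) is deduced from (i) in Appendix~\ref{app:h0}.
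\end{proof}

\begin{remark}
The hypothesis in (i) is necessary, except for its strictness. Suppose that Hessian representations satisfy $\chi_k\to\id$ and $\nabla h_k\to\nabla h_0$ locally uniformly. For small $v$,
\[
\langle\nabla h_k(x+v)-\nabla h_k(x),v\rangle=\int_0^1v^\top(\chi_k^*G)(x+sv)\,v\,ds\geq d_G\big(\chi_k(x+v),\chi_k(x)\big)^2,
\]
where $d_G$ is the Riemannian distance. Letting $k\to\infty$ and then $v\to0$ gives $\nabla^2h_0\succeq G$.
\end{remark}

\begin{remark}
The proof produces smooth pairs with $H[\chi_q,h_q]\to G$ locally uniformly. Thus the metrics that are Hessian in smooth coordinates, although exceptional for $n\geq3$ by \cite{AA14}, are dense in the topology of locally uniform convergence.
\end{remark}

\subsection{H\"older coordinates}
We next ask how regular the change of variables can be.

\begin{theorem}[Existence below $1/4$]\label{thm:holder}
Let $G$ be a $C^2$ metric on $\Theta\subset\R^n$ and let $0<\alpha<1/4$. Every point of $\Theta$ has a neighborhood on which $G$ has a Hessian representation of class $C^{1,\alpha}$.
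\end{theorem}
\begin{proof}
See Appendix~\ref{app:holder}.
\end{proof}

\begin{remark}
If the $n(n+1)/2$ rank-one terms of the error are removed one after another, each needs its own frequency. For isometric embeddings this leads to the exponent $1/(1+n+n^2)$ \cite{CDS12}. We use two frequencies. The first removes all off-diagonal entries at once, with waves in the directions $e_i\pm e_j$. Two such waves are either orthogonal, in which case they do not interact to leading order, or involve only three coordinates, in which case a change of variables makes their interaction diagonal. The second frequency removes the diagonal.
\end{remark}

For a smooth metric $G$, let $R$ be the curvature of its Levi-Civita connection $\nabla$, viewed as a matrix of $2$-forms. Up to a constant, the first Pontryagin form is the $4$-form
\[
P(G)=\tr(R\wedge R).
\]
It commutes with smooth changes of variables. We use two classical facts \cite{CS74}. First, $P(\kappa G)=P(G)$ for every smooth function $\kappa>0$. Second, if the Levi-Civita connection of $G'$ is $\nabla+B$, then
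\begin{equation}\label{CS}
P(G')-P(G)=d\,\tr\Big(2B\wedge R+B\wedge d^\nabla B+\tfrac23B\wedge B\wedge B\Big).
\end{equation}
The next theorem allows a scalar factor in \eqref{main}. By Lemma~\ref{lem:dir} below, this accounts for arbitrary step size rules.

\begin{theorem}[Rigidity above $3/4$]\label{thm:rigid}
Let $G$ be a smooth metric on $\Theta$, let $\chi:\Omega\to\Theta$ be a diffeomorphism, and let $(\chi,h)$ be of class $C^{1,\alpha}$ with $3/4<\alpha\leq1$. If $\nabla^2h=\kappa\,\chi^*G$ for some function $\kappa>0$, then $P(G)=0$ on $\Theta$.
\end{theorem}
\begin{proof}
We first recall why $P$ vanishes for a smooth Hessian metric $H$ \cite{AA14}. Since $\partial_kH_{ij}$ is fully symmetric, the connection matrix is $\omega=\frac12H^{-1}dH$. Then $d\omega=-2\,\omega\wedge\omega$ and $R=-\omega\wedge\omega$. So $P(H)=\tr(\omega\wedge\omega\wedge\omega\wedge\omega)$, which is zero because a cyclic permutation changes its sign.

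Now work in a small ball around a point $x_0\in\Omega$. Taking traces shows that $\kappa\in C^{0,\alpha}$ there. Put $u=(\kappa,\chi,D\chi)$ and $F(\kappa,\theta,A)=\kappa A^\top G(\theta)A$, so that $\nabla^2h=F(u)$. Let the subscript $\epsilon$ denote mollification at scale $\epsilon$. We claim that
\begin{equation}\label{comm}
\big\|D^j\big(F(u)_\epsilon-F(u_\epsilon)\big)\big\|\leq C\epsilon^{2\alpha-j},\qquad j=0,1,2.
\end{equation}
To prove this at a point $x$, subtract from $F$ its first-order Taylor polynomial at $u(x)$. This does not change the left side. The remainder $\tilde F$ satisfies $\|\tilde F(u)\|\leq C\epsilon^{2\alpha}$ within distance $\epsilon$ of $x$, which gives the required bound for $\tilde F(u)_\epsilon$. At $x$ we also have $\|D^j(u_\epsilon-u(x))\|\leq C\epsilon^{\alpha-j}$. Since $\tilde F$ vanishes to second order at $u(x)$, the chain rule gives the required bound for $\tilde F(u_\epsilon)$.

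If the ball and $\epsilon$ are small, $\chi_\epsilon$ is a diffeomorphism of the ball onto a set containing a fixed neighborhood $\Theta'$ of $\chi(x_0)$, and $\|D^j\chi_\epsilon^{-1}\|\leq C\epsilon^{1-j}$ for $j=1,2,3$. On $\Theta'$ define
\[
G^\epsilon=(\chi_\epsilon^{-1})^*\big(\kappa_\epsilon^{-1}\nabla^2h_\epsilon\big).
\]
This metric is conformal to a metric that is Hessian in smooth coordinates, so $P(G^\epsilon)=0$. Since $\nabla^2h_\epsilon=F(u)_\epsilon$ and $\kappa_\epsilon\chi_\epsilon^*G=F(u_\epsilon)$, estimate \eqref{comm} gives $\|D^j(G^\epsilon-G)\|\leq C\epsilon^{2\alpha-j}$ for $j\leq2$. The difference $B$ of the two connections therefore satisfies $\|B\|\leq C\epsilon^{2\alpha-1}$ and $\|DB\|\leq C\epsilon^{2\alpha-2}$.

By \eqref{CS}, $P(G)$ is the exterior derivative of a form bounded by $C(\epsilon^{2\alpha-1}+\epsilon^{4\alpha-3})$. This bound tends to zero with $\epsilon$. Hence $P(G)=0$ on $\Theta'$ in the sense of distributions, and so pointwise.
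\end{proof}

\section{Natural gradient descent}\label{sec:ngd}
We now return to the problem \eqref{minp}.

\subsection{Natural gradient flow as a Hessian-Riemannian gradient flow}

\begin{lemma}\label{lem:dir}
Let $\chi:\Omega\to\Theta$ be a $C^1$ diffeomorphism and let $h\in C^2(\Omega)$ satisfy $\nabla^2h\succ0$. For $L\in C^1(\Theta)$, consider the HRGD direction $-(\nabla^2h)^{-1}\nabla(L\circ\chi)$ and the NGD direction $-G^{-1}\nabla L$.
\begin{itemize}
\item[(i)] $D\chi$ maps the first to the second for every $L$ if and only if $\nabla^2h=\chi^*G$.
\item[(ii)] $D\chi$ maps the first to a positive multiple of the second for every $L$ if and only if $\nabla^2h=\kappa\,\chi^*G$ for a function $\kappa>0$. The multiple may depend on $L$ and on the point.
\end{itemize}
\end{lemma}
\begin{proof}
The image of the HRGD direction is $-D\chi(\nabla^2h)^{-1}D\chi^\top\nabla L$, and at a given point $\nabla L$ is an arbitrary vector. This gives (i). In (ii), the condition says that every nonzero vector is an eigenvector of $G\,D\chi(\nabla^2h)^{-1}D\chi^\top$ with positive eigenvalue. Equivalently, this matrix is a positive multiple of $I$.
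\end{proof}

\begin{theorem}\label{thm:flow}
Let $G$ be a metric on an open set $\Theta\subset\R^n$ that is $C^1$ diffeomorphic to $\R^n$, and let $\Omega\subset\R^n$ be any nonempty open convex set. There are a $C^1$ diffeomorphism $\chi:\Omega\to\Theta$ and a function $h$ of Legendre type on $\Omega$ with the following property. For every $L\in C^1(\Theta)$, a $C^1$ curve $\theta(t)=\chi(x(t))$ solves \eqref{ngf} if and only if
\begin{equation}\label{mirror}
\frac{d}{dt}\nabla h(x(t))=-\nabla(L\circ\chi)(x(t)).
\end{equation}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:global}(ii) shows in particular that $\Omega$ is diffeomorphic to $\R^n$. Choose a $C^1$ diffeomorphism $\chi_1:\Omega\to\Theta$, and let $(\chi_2,h)$ be the representation of $\chi_1^*G$ given by Theorem~\ref{thm:global}(ii). Then $\chi=\chi_1\circ\chi_2$ satisfies $\nabla^2h=\chi^*G$, and Lemma~\ref{lem:dir}(i) applies.
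\end{proof}

\begin{remark}
The hypothesis on $\Theta$ is necessary, since $\chi$ is a diffeomorphism from a convex set. No condition on the metric remains. In particular, every metric on such a domain is generated by a Bregman divergence. Indeed, with $\theta=\chi(x)$ fixed and $\theta'=\chi(x')\to\theta$, Taylor's formula gives
\[
h(x')-h(x)-\langle\nabla h(x),x'-x\rangle=\tfrac12(\theta'-\theta)^\top G(\theta)(\theta'-\theta)+o(\|\theta'-\theta\|^2).
\]
\end{remark}

\subsection{Adaptive step sizes}
Let $(\chi,h)$ be a Hessian representation of $G$. HRGD in the variable $x$ reads
\begin{equation}\label{hrgd}
x_{k+1}=x_k-\eta_k\nabla^2h(x_k)^{-1}\nabla(L\circ\chi)(x_k).
\end{equation}
The AEPG method of \cite{LNTY} is the case $\eta_k=\eta r_{k+1}/l(x_k)$, where $l=\sqrt{L\circ\chi+c}$ is bounded away from zero and the energy $r_k>0$ is nonincreasing. Its steps are thus at most $\eta r_0/\inf l$.

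\begin{proposition}\label{prop:aepg}
Assume that $G^{-1}\nabla L$ is locally Lipschitz, and let $\theta:[0,T]\to\Theta$ solve \eqref{ngf}. Run \eqref{hrgd} from $x_0=\chi^{-1}(\theta(0))$ with any steps $0<\eta_k\leq\bar\eta$, and put $t_k=\sum_{j<k}\eta_j$. For small $\bar\eta$, the iterates with $t_k\leq T$ lie in $\Omega$, and
\[
\sup_{t_k\leq T}\|\chi(x_k)-\theta(t_k)\|\to0\quad\text{as }\bar\eta\to0,
\]
uniformly in the choice of steps. If the representation is of class $C^{1,\alpha}$, the error is $O(\bar\eta^\alpha)$.
\end{proposition}
\begin{proof}
Let $Q\subset\Theta$ be a compact neighborhood of the trajectory. Let $\omega$ be the modulus of continuity of $D\chi$ on a compact neighborhood of $\chi^{-1}(Q)$. As long as $\theta_k:=\chi(x_k)\in Q$, we have $\|x_{k+1}-x_k\|\leq C\eta_k$, and Lemma~\ref{lem:dir} gives
\[
\theta_{k+1}=\theta_k-\eta_kG(\theta_k)^{-1}\nabla L(\theta_k)+O\big(\eta_k\,\omega(C\bar\eta)\big).
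\]
The exact solution satisfies the same recursion with remainder $O(\eta_k^2)$. So the errors $d_k=\|\theta_k-\theta(t_k)\|$ obey $d_{k+1}\leq(1+C\eta_k)d_k+C\eta_k(\bar\eta+\omega(C\bar\eta))$. Gronwall's inequality yields $d_k\leq e^{CT}(\bar\eta+\omega(C\bar\eta))$. For small $\bar\eta$ this keeps $\theta_k$ in $Q$, which closes the induction.
\end{proof}

\section{Wasserstein metric}\label{sec:W}
Consider the Gaussian family $\rho_\theta=\mathcal N(m,\Sigma)$, with $\theta=(m,\Sigma)$ in the open convex set $\Theta=\R^d\times\Sp^d$. Its Wasserstein information matrix $G_W$ is given by
\begin{equation}\label{BW}
\dot\theta^\top G_W\,\dot\theta=\|\dot m\|^2+\tr(S\Sigma S),\qquad\text{where }S=S^\top\text{ and }\dot\Sigma=S\Sigma+\Sigma S;
\end{equation}
see \cite{T11,CL20}. The second term is the Bures--Wasserstein metric. It makes $U\mapsto UU^\top$ a Riemannian submersion from the invertible matrices with the Frobenius inner product.

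\begin{lemma}\label{lem:P}
If $d\geq3$, then $P(G_W)\neq0$ on a dense open subset of $\Theta$.
\end{lemma}
\begin{proof}
The metric is real analytic and $\Theta$ is connected, so it is enough to find one point where $P(G_W)\neq0$. This is done in Appendix~\ref{app:P}.
\end{proof}

\begin{theorem}\label{thm:W}
The following statements hold for $G_W$.
\begin{itemize}
\item[(i)] For every $d$, it has a Hessian representation on all of $\Theta$ with $h$ of Legendre type. Near each point it has one of class $C^{1,\alpha}$, for any $\alpha<1/4$.
\item[(ii)] If $d\leq2$, it has a real analytic Hessian representation near each point.
\item[(iii)] If $d\geq3$ and $\alpha>3/4$, then on no nonempty open subset of $\Theta$ is there a pair $(\chi,h)$ of class $C^{1,\alpha}$ for which the HRGD and NGD directions agree up to positive factors, in the sense of Lemma~\ref{lem:dir}(ii).
\end{itemize}
\end{theorem}
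\begin{proof}
Part (i) follows from Theorems~\ref{thm:global} and \ref{thm:holder}. Part (iii) follows from Lemma~\ref{lem:dir}, Theorem~\ref{thm:rigid} and Lemma~\ref{lem:P}.

For (ii), the mean contributes the potential $\|m\|^2/2$, so we consider only $\Sigma$. If $d=1$, the metric is Euclidean in the coordinate $\sqrt\Sigma$. If $d=2$, regard the two rows of $U$ as complex numbers. The map $U\mapsto UU^\top$ is locally the quotient of $\mathbb C^2$ by the unit complex scalars. By the Hopf fibration, the quotient metric is $dr^2+\frac{r^2}{4}g_{S^2}$, where $g_{S^2}$ is the metric of the unit sphere. On the positive orthant of $\R^3$ take
\[
h(x)=\sum_{i=1}^3x_i\ln x_i+3s\ln s,\qquad s=x_1+x_2+x_3 .
\]
Writing $x_i=sy_i^2$ with $y$ in the positive octant of $S^2$, its Hessian metric is
\[
\sum_{i=1}^3\frac{dx_i^2}{x_i}+3\frac{ds^2}{s}=4\frac{ds^2}{s}+4s\,g_{S^2}=dr^2+\frac{r^2}{4}g_{S^2},\qquad r=4\sqrt s .
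\]
A rotation moves any given point of $S^2$ into this octant.
\end{proof}

\section{Discussion}\label{sec:disc}
The inclusion of HRGD in NGD established in \cite{LNTY} becomes an equality of flows once $C^1$ changes of variables are allowed. In particular, being the Hessian of a $C^2$ convex function places no restriction on the intrinsic geometry of a metric. A coordinate-free property of the flow \eqref{ngf} that holds for all Legendre potentials and all $C^1$ objectives holds for all metrics on the same domain.

The equivalence does not transfer convergence rates for convex objectives, since $L\circ\chi$ need not be convex when $L$ is. Nor do we propose to compute $\chi$ in practice. The results show where an advantage of Hessian preconditioners has to come from: either the objective is compatible with the affine coordinates, or the potential has more than two derivatives.

We have not found the critical H\"older exponent. For the Wasserstein metric with $d\geq3$ it lies in $[1/4,3/4]$. Theorem~\ref{thm:holder} is local, and we have not proved a global version with the same exponent. Finally, Theorem~\ref{thm:rigid} is empty for $n=3$, where $4$-forms vanish. It would be interesting to know whether any obstruction to $C^{1,\alpha}$ representations with $\alpha<1$ exists in that dimension.

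\appendix

\section{Technical proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:global}(i)}\label{app:C1}
We begin with a form of Nash's decomposition \cite{N54}.

\begin{lemma}\label{lem:nash}
There are unit vectors $\xi_j$ and functions $\beta_j\in C^\infty(\Sp^n)$ with locally finite supports such that $A=\sum_j\beta_j(A)^2\xi_j\xi_j^\top$ for all $A\in\Sp^n$. For each $A$, at most $N=N(n)$ terms are nonzero.
\end{lemma}
\begin{proof}
Let $n_*=n(n+1)/2$. The symmetric matrices have a basis of $n_*$ matrices $\xi_i\xi_i^\top$, and their sum is positive definite. By congruence, each point of $\Sp^n$ has a neighborhood on which $A=\sum_{i\leq n_*}\ell_i(A)\xi_i\xi_i^\top$ for suitable unit vectors $\xi_i$ and linear forms $\ell_i>0$. This cover has a locally finite refinement with at most $n_*+1$ sets through each point. Take subordinate smooth functions $\varphi$ whose squares sum to one, and use the functions $\varphi\sqrt{\ell_i}$.
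\end{proof}

\begin{lemma}\label{lem:stage}
Let $(\chi,h)$ be a smooth pair with $H:=H[\chi,h]\succ G$. Let $Q\subset\Theta$ be compact, $\tau>0$, and $\varepsilon>0$ a continuous function. There is a smooth pair $(\chi',h')$, with $\chi'=\Psi\circ\chi$, such that
\begin{itemize}
\item[(a)] $H[\chi',h']\succ G$ on $\Theta$, and $\|H[\chi',h']-G\|\leq\tau$ on $Q$;
\item[(b)] $\|\chi'-\chi\|+|h'-h|+\|\nabla h'-\nabla h\|\leq\varepsilon$;
\item[(c)] $\|D\Psi-I\|\leq\exp(4N\sqrt m+\tau)-1$ at all points where $m:=\|G^{-1}\|\,\|H-G\|\leq1$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $\zeta\in C_c^\infty(\Theta;[0,1])$ with $\zeta=1$ on $Q$. Mollifying a multiple of $H-G$ with factor slightly below one, we find a smooth matrix field $A$ near $\supp\zeta$ with $0\prec A\prec H-G$ and $\|H-G-A\|\leq\tau/2$. Put $a_j=\zeta\beta_j(A)$. Only finitely many of these functions, say $a_1,\dots,a_J$, are not identically zero, and
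\[
H-\sum_{j\leq J}a_j^2\xi_j\xi_j^\top=H-\zeta^2A\succ G ,
\]
with a uniform margin on $\supp\zeta$.

Apply Lemma~\ref{lem:step} to $(a_1,\xi_1),\dots,(a_J,\xi_J)$ in turn, choosing each frequency after the previous ones. The errors in \eqref{step1} are supported in $\supp\zeta$ and are as small as we wish. Hence the metric $g$ in every application satisfies $g\succ G$, and (a) holds. The changes of $\chi$, $h$ and $\nabla h$ are also compactly supported and as small as we wish, which gives (b).

Let $\Psi_j$ be the diffeomorphism of step $j$, so that $\Psi=\Psi_J\circ\dots\circ\Psi_1$, and let $b_j=|a_j|\,\|G^{-1}\|^{1/2}$. These functions are uniformly continuous. If the frequencies are large, the point $\theta_j=\Psi_{j-1}\circ\dots\circ\Psi_1(\theta)$ is uniformly close to $\theta$, and \eqref{step2} gives
\[
\|D\Psi_j(\theta_j)-I\|\leq2\big(b_j(\theta)+b_j(\theta)^2\big)+\tau/J .
\]
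At most $N$ of the numbers $b_j(\theta)$ are nonzero. Each is at most $\sqrt{m(\theta)}$, because $a_j^2\leq\|H-G\|$. The inequality $\|\prod(I+X_j)-I\|\leq\exp(\sum\|X_j\|)-1$ now gives (c).
\end{proof}

To prove the theorem, we may assume $\varepsilon\leq\frac12\min\{1,\dist(\cdot,\partial\Theta)\}$. Let $Q_q\subset\operatorname{int}Q_{q+1}$ be compact sets exhausting $\Theta$. Start from $(\chi_0,h_0)=(\id,h_0)$. For $q\geq1$, apply Lemma~\ref{lem:stage} with $Q_q$, $4^{-q}$ and $2^{-q}\varepsilon$ to obtain $(\chi_q,h_q)$, where $\chi_q=\Psi_q\circ\chi_{q-1}$. By (b), the sequences $\chi_q$, $h_q$ and $\nabla h_q$ converge uniformly, and the limits $\chi$ and $h$ satisfy the stated estimate.

Fix a compact set $Q\subset\Theta$. Since $\|\chi_q-\id\|\leq\varepsilon$, all the sets $\chi_q(Q)$ lie in one compact set $Q'\subset\Theta$. For large $q$ we have $Q'\subset Q_{q-1}$, so (a) and (c) give $\|D\Psi_q-I\|\leq C_Q2^{-q}$ on $Q'$. Therefore the products
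\[
D\chi_q=(D\Psi_q\circ\chi_{q-1})\,D\chi_{q-1}
\]
converge uniformly on $Q$, and the limit is invertible. Thus $\chi$ is a $C^1$ local diffeomorphism. By (a), $\nabla^2h_q=\chi_q^*H[\chi_q,h_q]\to\chi^*G$ uniformly on $Q$. Hence $h\in C^2$ and $\nabla^2h=\chi^*G$.

Finally, the bound $\|\chi-\id\|\leq\frac12\min\{1,\dist(\cdot,\partial\Theta)\}$ shows that $\chi$ maps $\Theta$ properly into itself. A proper local diffeomorphism of a connected open set into itself is a covering map. As $\Theta$ is simply connected, $\chi$ is a diffeomorphism. \qed

\subsection{Proof of Theorem~\ref{thm:holder}}\label{app:holder}
In this subsection all functions are defined on $\R^n$. We write $F=O^m_\lambda(A)$ if
\[
\|D^jF\|\leq CA\lambda^j\quad\text{for }0\leq j\leq m,
\]
and $F=O_\lambda(A)$ if this holds for every $m$. Constants depend only on $n$ and the order of the derivative. In particular, they do not depend on the parameters $K,M,\delta,\mu,\lambda$ below. By the Leibniz rule, such bounds can be multiplied. For a metric $g$ and a vector field $v$, set
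\[
\Gamma_g(v)_{ij}=\sum_l(\partial_ig_{jl}+\partial_jg_{il}-\partial_lg_{ij})\,v_l .
\]

\begin{lemma}\label{lem:expand}
Let $K$ be large, let $0<\delta\leq K^{-2}$, and let $g$ be a $C^2$ metric with
\begin{equation}\label{hyp}
\|g-I\|\leq C/K,\qquad\|Dg\|\leq C\sqrt\delta\,\lambda,\qquad\|D^2g\|\leq C\sqrt\delta\,\lambda^2/K .
\end{equation}
Let $f=O_\lambda(\sqrt\delta/\lambda^2)$ be a function and $z=O_\lambda(\delta/\lambda)$ a vector field, and put
\[
Q(f,z)=(\nabla^2f)^2+Dz+Dz^\top .
\]
There is a smooth diffeomorphism $\Psi=\id+w$ with $w=O_\lambda(\sqrt\delta/\lambda)$ such that $\Psi^*g-g=O^2_\lambda(\sqrt\delta)$ and
\begin{equation}\label{expand}
\Psi^*g=g+2\nabla^2f+Q(f,z)-\Gamma_g(\nabla f)+O^1_\lambda(\delta/K).
\end{equation}
\end{lemma}
\begin{proof}
Let $\bar g$ be the mollification of $g$ at scale $1/\lambda$. The kernel is even, so \eqref{hyp} gives
\[
g-\bar g=O^2_\lambda(\sqrt\delta/K),\qquad g-I=O^2_\lambda(1/K),\qquad\bar g^{-1}-I=O_\lambda(1/K),\qquad Dg=O^1_\lambda(\sqrt\delta\,\lambda).
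\]
Set $w=\bar g^{-1}\nabla f+z$. Since $\sqrt\delta\leq1/K$, we have
\begin{equation}\label{w}
w=O_\lambda(\sqrt\delta/\lambda),\qquad w-\nabla f=O_\lambda\big(\sqrt\delta/(K\lambda)\big).
\end{equation}
In particular $\|Dw\|\leq1/2$, so $\Psi=\id+w$ is a diffeomorphism.

Write $\equiv$ for equality up to $O^1_\lambda(\delta/K)$. The Taylor remainder $g\circ\Psi-g-(w\cdot\nabla)g$ is bounded by $C\sup\|D^2g\|\,\|w\|^2$. Its derivative is $(Dg\circ\Psi-Dg)D\Psi-(w\cdot\nabla)Dg$, which is bounded by $C\sup\|D^2g\|\,\|w\|$. Hence
\[
g\circ\Psi-g\equiv(w\cdot\nabla)g=O^1_\lambda(\delta).
\]
The chain rule also gives $\|D^2(g\circ\Psi)\|\leq C\sqrt\delta\,\lambda^2$. Expanding $\Psi^*g=(I+Dw)^\top(g\circ\Psi)(I+Dw)$, we obtain $\Psi^*g-g=O^2_\lambda(\sqrt\delta)$ and
\begin{align*}
\Psi^*g&\equiv g+(w\cdot\nabla)g+gDw+Dw^\top g+Dw^\top gDw\\
&=g+D(gw)+D(gw)^\top-\Gamma_g(w)+Dw^\top gDw .
\end{align*}
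By \eqref{w}, $\Gamma_g(w)\equiv\Gamma_g(\nabla f)$ and $Dw^\top gDw\equiv(\nabla^2f)^2$. Finally,
\[
gw-\nabla f-z=(g-\bar g)\bar g^{-1}\nabla f+(g-I)z=O^2_\lambda\big(\delta/(K\lambda)\big),
\]
so $D(gw)\equiv\nabla^2f+Dz$. This proves \eqref{expand}.
\end{proof}

Let $G$ be a $C^2$ metric on $\R^n$. For a smooth pair $(\chi,h)$ put $g=\chi^*G$ and $E=\nabla^2h-g$. By \eqref{expand}, replacing the pair with $(\chi\circ\Psi,h+2f)$ replaces $E$ with
\begin{equation}\label{newE}
E-Q(f,z)+\Gamma_g(\nabla f)+O^1_\lambda(\delta/K).
\end{equation}
Given $\sigma$ and $K$, call the pair \emph{$(\delta,\mu)$-good} if
\begin{subequations}\label{good}
\begin{align}
&\|E-\delta I\|\leq\sigma\delta,\qquad\|DE\|\leq\delta\mu,\label{gooda}\\
&\|D^jg\|\leq\sqrt{K\delta}\,\mu^j\quad\text{for }j=1,2,\label{goodb}\\
&|\partial_lg_{ij}|\leq\sqrt\delta\,\mu\quad\text{unless }i=j=l.\label{goodc}
\end{align}
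\end{subequations}

\begin{lemma}\label{lem:stageH}
There are $\sigma\in(0,1)$, $M\geq1$ and $K_0\geq4M$, depending only on $n$, with the following property. Let $K\geq K_0$, $0<\delta\leq K^{-2}$ and $\mu\geq1$. If $(\chi,h)$ is $(\delta,\mu)$-good and $\|g-I\|\leq1/K$, then there is a smooth pair $(\chi\circ\Psi,h+u)$ that is $(M\delta/K,K^2\mu)$-good, with
\begin{equation}\label{incr}
\mu\|\Psi-\id\|+\|D\Psi-I\|+\|\Psi^*g-g\|+\|u\|_{C^2}\leq C\sqrt\delta,\qquad\|D^2\Psi\|\leq C\sqrt\delta\,K^2\mu .
\end{equation}
\end{lemma}
\begin{proof}
Put $\nu=K\mu$, $\lambda=K^2\mu$ and $\delta'=M\delta/K\leq\delta/4$.

\emph{Step 1: the off-diagonal entries.} Let $\Xi=\{e_i\pm e_j:i<j\}$, and fix distinct positive integers $k_\xi$, $\xi\in\Xi$. Let $\bar E$ be the mollification of $E$ at scale $1/\nu$, so that $\|E-\bar E\|\leq C\delta/K$. Define
\[
a_{e_i\pm e_j}=\big(\sigma\delta\pm\tfrac12\bar E_{ij}\big)^{1/2},\qquad
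f_1=-\sum_{\xi\in\Xi}\frac{a_\xi}{(\nu k_\xi)^2}\cos(\nu k_\xi\,\xi^\top x).
\]
By \eqref{gooda}, $\sigma\delta/2\leq a_\xi^2\leq3\sigma\delta/2$ and $Da_\xi=O_\nu(\sqrt\delta\,\nu/K)$. The constants here depend on $\sigma$, which is fixed below in terms of $n$. Thus $f_1=O_\nu(\sqrt\delta/\nu^2)$ and
\[
\nabla^2f_1=\sum_\xi a_\xi\cos(\nu k_\xi\,\xi^\top x)\,\xi\xi^\top+O_\nu(\sqrt\delta/K).
\]
We square this, using $\|\xi\|^2=2$. Orthogonal pairs $\xi,\xi'$ contribute nothing, and we get
\begin{equation}\label{square}
(\nabla^2f_1)^2=\sum_\xi a_\xi^2\,\xi\xi^\top+\sum_\beta b_\beta\cos(\nu p_\beta^\top x)\,S_\beta+O_\nu(\delta/K).
\end{equation}
The second sum is finite. Each $b_\beta$ is a product of two amplitudes, and the vectors $p_\beta$ and symmetric matrices $S_\beta$ depend only on $n$.

We claim that each $S=S_\beta$ can be written, with $p=p_\beta$, as
\begin{equation}\label{split}
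S=vp^\top+pv^\top+\Delta,\qquad\Delta\text{ diagonal}.
\end{equation}
For the product of a wave with itself, $p=2k_\xi\xi$ and $S=\xi\xi^\top$, so this is clear. The other terms come from $\xi\neq\xi'$ with $\xi^\top\xi'\neq0$. The supports of these two vectors share exactly one index, so their union $J$ has three elements. The matrix $S$ is supported in $J\times J$, and $p=k_\xi\xi\pm k_{\xi'}\xi'$ has support exactly $J$, because $k_\xi\neq k_{\xi'}$. For $v$ supported in $J$, condition \eqref{split} reads
\[
\frac{v_i}{p_i}+\frac{v_j}{p_j}=\frac{S_{ij}}{p_ip_j}\qquad\text{for the three pairs }\{i,j\}\subset J .
\]
This system is invertible, which proves the claim.

Set $z_1=-\nu^{-1}\sum_\beta b_\beta\sin(\nu p_\beta^\top x)\,v_\beta=O_\nu(\delta/\nu)$. The first sum in \eqref{square} has off-diagonal entries $\bar E_{ij}$ and diagonal entries $2(n-1)\sigma\delta$. Therefore, up to $O_\nu(\delta/K)$, the matrix $Q(f_1,z_1)$ has off-diagonal entries $\bar E_{ij}$, and its diagonal entries are at most $c_n\sigma\delta$ in absolute value. The constant $c_n$ does not depend on $\sigma$. We fix $\sigma=1/(4+4c_n)$.

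By \eqref{goodb}, Lemma~\ref{lem:expand} applies to $g,f_1,z_1$ at frequency $\nu$. Let $\Psi_1$ be the resulting map, $g_1=\Psi_1^*g$, and $E_1$ the new error \eqref{newE}. We have $\Gamma_g(\nabla f_1)=O^1_\nu(\delta/\sqrt K)$ by \eqref{goodb}. Its off-diagonal entries contain no derivative of the form $\partial_lg_{ll}$, so by \eqref{goodc} they are bounded by $C\delta/K$. For large $K$ we conclude that
\begin{gather}
|(E_1)_{ij}|\leq C\delta/K\ \ (i\neq j),\qquad|(E_1)_{ii}-\delta|\leq\delta/2,\qquad\|DE_1\|\leq C\delta\nu,\label{E1}\\
\|g_1-I\|\leq C/K,\qquad\|D^jg_1\|\leq C\sqrt\delta\,\nu^j\ \ (j=1,2).\label{g1}
\end{gather}

\emph{Step 2: the diagonal entries.} Let $\bar E_1$ be the mollification of $E_1$ at scale $1/\lambda$. Define
\[
a_i=\big(2(\bar E_1)_{ii}-2\delta'\big)^{1/2},\qquad
f_2=-\sum_i\frac{a_i}{\lambda^2}\cos\lambda x_i,\qquad
z_2=-\sum_i\frac{a_i^2}{8\lambda}\sin(2\lambda x_i)\,e_i .
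\]
By \eqref{E1}, $\delta/2\leq a_i^2\leq3\delta$ and $Da_i=O_\lambda(\sqrt\delta\,\lambda/K)$. Hence
\begin{equation}\label{f2}
\nabla^2f_2=\diag(a_i\cos\lambda x_i)+O_\lambda(\sqrt\delta/K),\qquad
Q(f_2,z_2)=\diag(a_i^2/2)+O_\lambda(\delta/K).
\end{equation}
By \eqref{g1}, Lemma~\ref{lem:expand} applies to $g_1,f_2,z_2$ at frequency $\lambda$, and $\Gamma_{g_1}(\nabla f_2)=O^1_\lambda(\delta/K)$. Let $\Psi_2$ be the resulting map, $g'=\Psi_2^*g_1$, and $E'$ the new error. By \eqref{E1}, $E_1-\diag((\bar E_1)_{ii})=O^1_\lambda(\delta/K)$. So \eqref{newE} and Lemma~\ref{lem:expand} give
\[
E'=\delta'I+O^1_\lambda(\delta/K),\qquad\|D^jg'\|\leq C\sqrt\delta\,\lambda^j\quad(j=1,2).
\]
Furthermore, \eqref{expand} and \eqref{f2} give
\[
g'=g_1+2\diag(a_i\cos\lambda x_i)+O^1_\lambda(\sqrt\delta/K).
\]
With \eqref{g1}, this yields $|\partial_lg'_{ij}|\leq C\sqrt\delta\,\lambda/K$ unless $i=j=l$.

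None of these constants depends on $M$. Since $\delta/K=\delta'/M$, the three conditions \eqref{good} hold for $(\delta',\lambda)$ once $M$ is large in terms of $n$. We fix such an $M$, and then $K_0$. The new pair is given by $\Psi=\Psi_1\circ\Psi_2$ and $u=2f_1+2f_2$, and \eqref{incr} follows from the bounds in Lemma~\ref{lem:expand}.
\end{proof}

We can now prove the theorem. Given $\alpha<1/4$, fix $K\geq K_0$ so large that
\begin{equation}\label{Kalpha}
(M/K)^{1/2}K^{2\alpha}<1 .
\end{equation}
Let $\delta_0$ be small in terms of $K$ and $n$, and put $\delta_q=\delta_0(M/K)^q$ and $\mu_q=K^{2q}$.

After an affine change of variables, the given point is $0$ and $G(0)=I$. Let $\zeta$ be a smooth cutoff equal to one on the unit ball, and put $\tilde G(y)=I+\zeta(y)(G(\epsilon y)-I)$. For small $\epsilon$ we have $\|\tilde G-I\|_{C^2}\leq\sigma\delta_0$. If $(\chi,h)$ represents $\tilde G$, then $(\epsilon\chi,\epsilon^2h)$, restricted to $\{\|\chi\|<1\}$, represents $G$ near $0$. So we may replace $G$ by $\tilde G$.

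The pair $\chi_0=\id$, $h_0=\frac{1+\delta_0}{2}\|x\|^2$ is $(\delta_0,1)$-good. Lemma~\ref{lem:stageH} produces $(\delta_q,\mu_q)$-good pairs $(\chi_q,h_q)$ with $\chi_{q+1}=\chi_q\circ\Psi_q$. It applies at every stage, because \eqref{incr} gives $\|\chi_q^*G-I\|\leq C\sqrt{\delta_0}\leq1/K$.

By \eqref{incr} and the chain rule, $\|D\chi_q\|\leq2$ and
\[
\sup\|D^2\chi_{q+1}\|\leq(1+C\sqrt{\delta_q})^2\sup\|D^2\chi_q\|+C\sqrt{\delta_q}\,\mu_{q+1}.
\]
The numbers $\sqrt{\delta_q}\,\mu_{q+1}$ at least double with $q$, so $\|D^2\chi_{q+1}\|\leq C\sqrt{\delta_q}\,\mu_{q+1}$. In particular $\|D^2\chi_q\|\leq C\mu_q$, and \eqref{incr} gives $\|\chi_{q+1}-\chi_q\|_{C^1}\leq C\sqrt{\delta_q}$. By interpolation,
\[
\|\chi_{q+1}-\chi_q\|_{C^{1,\alpha}}\leq C\sqrt{\delta_q}\,\mu_{q+1}^\alpha,
\]
which is summable by \eqref{Kalpha}. The limit $\chi$ is of class $C^{1,\alpha}$. It is a diffeomorphism of $\R^n$, since $\|D\chi-I\|\leq C\sqrt{\delta_0}\leq1/2$. By \eqref{incr}, $h_q-h_0$ converges in $C^2$. By \eqref{gooda}, the limit $h$ of $h_q$ satisfies $\nabla^2h=\chi^*G$, and this identity shows that $h\in C^{2,\alpha}_{\rm loc}$. \qed

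\section{Construction of $h_0$}\label{app:h0}
We prove Theorem~\ref{thm:global}(ii). Exhaust $\Theta$ by convex polytopes $Q_j\subset\operatorname{int}Q_{j+1}$, $j\geq1$. Write $Q_j=\{x:\max_i\ell_{ji}(x)\leq0\}$ with finitely many affine functions $\ell_{ji}$, scaled so that $\max_i\ell_{ji}\geq1$ outside $Q_{j+1}$. Let $\varphi$ be a smooth convex function on $\R$ that vanishes on $(-\infty,0]$ and has $\varphi(1)=1$. The sum
\[
U(x)=\|x\|^2+\sum_{j,i}\varphi(\ell_{ji}(x))
\]
is locally finite in $\Theta$. Hence $U$ is smooth and $\nabla^2U\succeq2I$. Since $U\geq j$ outside $Q_{j+1}$, the sublevel sets of $U$ are compact.

Choose a smooth convex function $F$ on $[0,\infty)$ with $F(0)=0$, $F'\geq1$ and $F'(U)\geq\|G\|$. This is possible because $\|G\|$ is bounded on each sublevel set of $U$. Then $h_0=F(U)$ satisfies $h_0\geq U$ and
\[
\nabla^2h_0=F''(U)\nabla U\nabla U^\top+F'(U)\nabla^2U\succeq2\|G\|\,I\succ G .
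\]
Apply Theorem~\ref{thm:global}(i) with $\min\{\varepsilon,1\}$. The resulting $h$ has a positive definite Hessian and satisfies $h\geq U-1$. Thus $h\to\infty$ at every point of $\partial\Theta$. For a fixed $x_0\in\Theta$, convexity gives $h(x)-h(x_0)\leq\|\nabla h(x)\|\,\|x-x_0\|$, so $h$ is of Legendre type. For each $y\in\R^n$, the function $h(x)-y^\top x$ has compact sublevel sets in $\Theta$, and hence a unique critical point. Therefore $\nabla h$ is a bijection onto $\R^n$, and it is a $C^1$ diffeomorphism by the inverse function theorem. \qed

\section{On the Pontryagin form of the Wasserstein metric}\label{app:P}
The mean is a flat factor in \eqref{BW}, so we ignore it. We work at $\Sigma=\diag(\lambda_1,\dots,\lambda_d)$ and identify tangent vectors with the symmetric matrices $S$ in \eqref{BW}. The covectors $s_{ij}(S)=S_{ij}$, $i\leq j$, are orthogonal, and
\[
\|s_{ii}\|^2=\frac1{\lambda_i},\qquad\|s_{ij}\|^2=\frac1{\lambda_i+\lambda_j}\quad(i\neq j).
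\]

We compute the curvature from the submersion $U\mapsto UU^\top$, as in \cite{T11}. The vector fields $U\mapsto SU$ are horizontal, and the bracket of $SU$ and $TU$ is $(TS-ST)U$. At $U=\Sigma^{1/2}$, the vertical space has the orthonormal basis $U(e_ie_j^\top-e_je_i^\top)/\sqrt{\lambda_i+\lambda_j}$, $i<j$. O'Neill's tensor $A_ST$ is half the vertical part of the bracket, so its components in this basis are $-\sqrt{c_{ij}}\,\omega_{ij}(S,T)$, where
\[
c_{ij}=\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j},\qquad
\omega_{ij}(S,T)=(ST-TS)_{ij},\qquad\text{that is,}\quad\omega_{ij}=\sum_ks_{ik}\wedge s_{kj}.
\]
For a flat total space, O'Neill's formula \cite{ON66} states, up to the sign convention for curvature, that
\[
R(S,T,Y,Z)=2\langle A_ST,A_YZ\rangle+\langle A_SY,A_TZ\rangle-\langle A_SZ,A_TY\rangle .
\]
With $\iota$ denoting contraction, the $2$-form $R_{ST}=R(S,T,\cdot,\cdot)$ is therefore
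\begin{equation}\label{RST}
R_{ST}=\sum_{i<j}c_{ij}\big(2\,\omega_{ij}(S,T)\,\omega_{ij}+\iota_S\omega_{ij}\wedge\iota_T\omega_{ij}\big).
\end{equation}
The value $P(G_W)(T,X_1,X_2,X_3)$ is a nonzero universal multiple of
\[
\Pi=\langle R_{TX_1},R_{X_2X_3}\rangle+\langle R_{TX_2},R_{X_3X_1}\rangle+\langle R_{TX_3},R_{X_1X_2}\rangle .
\]

Let $d=3$ first. For each cyclic permutation $(i,j,k)$ of $(1,2,3)$, put
\[
X_i=e_je_k^\top+e_ke_j^\top,\qquad x_i=s_{jk},\qquad u_i=s_{jj}-s_{kk},\qquad c_i=c_{jk}.
\]
Then $\omega_i:=\omega_{jk}=u_i\wedge x_i-x_j\wedge x_k$. Take $T=e_1e_1^\top$. The contractions of $(\omega_1,\omega_2,\omega_3)$ with $T$, $X_1$, $X_2$ and $X_3$ are, respectively,
\[
(0,-x_2,x_3),\qquad(-u_1,x_3,-x_2),\qquad(-x_3,-u_2,x_1),\qquad(x_2,-x_1,-u_3).
\]
Substituting in \eqref{RST} gives
\begin{align*}
R_{TX_1}&=(c_3-c_2)\,x_2\wedge x_3,\\
R_{TX_2}&=-3c_2\,u_2\wedge x_2+(2c_2+c_3)\,x_3\wedge x_1,\\
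R_{TX_3}&=3c_3\,u_3\wedge x_3-(2c_3+c_2)\,x_1\wedge x_2,\\
R_{X_jX_k}&=(c_ju_j+c_ku_k-2c_iu_i)\wedge x_i+3c_i\,x_j\wedge x_k .
\end{align*}
Now take $(\lambda_1,\lambda_2,\lambda_3)=(1,1,3)$. Then $(c_1,c_2,c_3)=(\frac34,\frac34,\frac12)$, the squared norms of $x_1,x_2,x_3$ are $\frac14,\frac14,\frac12$, and
\[
\|u_i\|^2=1/c_i,\qquad\langle u_1,u_2\rangle=-\tfrac13,\qquad\langle u_2,u_3\rangle=\langle u_3,u_1\rangle=-1 .
\]
Hence
\[
\Pi=-\frac{9}{128}+\Big(\frac{99}{64}+\frac{9}{16}\Big)-\Big(\frac{21}{8}+\frac{21}{128}\Big)=-\frac34\neq0 .
\]

For $d>3$, keep $T,X_1,X_2,X_3$ and $\lambda_1,\lambda_2,\lambda_3$, and let $\lambda_l=\Lambda$ for $l>3$. In \eqref{RST}, each of the six forms above acquires only additional terms $s_{il}\wedge s_{jl}$ with $i,j\leq3<l$. Their coefficients are bounded in $\Lambda$, since $c_{il}\leq\lambda_i$, and $\|s_{il}\wedge s_{jl}\|\leq1/\Lambda$. Thus $\Pi\to-3/4$ as $\Lambda\to\infty$, and $P(G_W)\neq0$ for large $\Lambda$. This completes the proof of Lemma~\ref{lem:P}. \qed

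\begin{thebibliography}{99}

\bibitem{ABB04} F.~Alvarez, J.~Bolte, and O.~Brahic, \emph{Hessian Riemannian gradient flows in convex programming}, SIAM J. Control Optim. \textbf{43} (2004), 477--501.

\bibitem{A98} S.~Amari, \emph{Natural gradient works efficiently in learning}, Neural Comput. \textbf{10} (1998), 251--276.

\bibitem{AA14} S.~Amari and J.~Armstrong, \emph{Curvature of Hessian manifolds}, Differential Geom. Appl. \textbf{33} (2014), 1--12.

\bibitem{AN00} S.~Amari and H.~Nagaoka, \emph{Methods of information geometry}, American Mathematical Society, 2000.

\bibitem{AW20} E.~Amid and M.~K. Warmuth, \emph{Reparameterizing mirror descent as gradient descent}, Advances in Neural Information Processing Systems, 2020.

\bibitem{Br24} R.~L. Bryant, \emph{Hessianizability of surface metrics}, preprint, 2024.

\bibitem{CHI25} W.~Cao, J.~Hirsch, and D.~Inauen, \emph{A Nash--Kuiper theorem for isometric immersions beyond Borisov's exponent}, preprint, 2025.

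\bibitem{CL20} Y.~Chen and W.~Li, \emph{Optimal transport natural gradient for statistical manifolds with continuous sample space}, Inf. Geom. \textbf{3} (2020), 1--32.

\bibitem{CS74} S.-S. Chern and J.~Simons, \emph{Characteristic forms and geometric invariants}, Ann. of Math. \textbf{99} (1974), 48--69.

\bibitem{CET94} P.~Constantin, W.~E, and E.~S. Titi, \emph{Onsager's conjecture on the energy conservation for solutions of Euler's equation}, Comm. Math. Phys. \textbf{165} (1994), 207--209.

\bibitem{CDS12} S.~Conti, C.~De~Lellis, and L.~Sz\'ekelyhidi, Jr., \emph{$h$-principle and rigidity for $C^{1,\alpha}$ isometric embeddings}, Nonlinear partial differential equations, Abel Symp., vol.~7, Springer, 2012, pp.~83--116.

\bibitem{DL02} G.~D'Ambra and A.~Loi, \emph{A symplectic version of Nash $C^1$-isometric embedding theorem}, Differential Geom. Appl. \textbf{16} (2002), 167--179.

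\bibitem{DA25} A.~Datar and N.~Ay, \emph{Information geometry for Wasserstein KL divergence of Gaussian measures on $\R^n$}, arXiv:2503.24022.

\bibitem{DIS18} C.~De~Lellis, D.~Inauen, and L.~Sz\'ekelyhidi, Jr., \emph{A Nash--Kuiper theorem for $C^{1,1/5-\delta}$ immersions of surfaces in 3 dimensions}, Rev. Mat. Iberoam. \textbf{34} (2018), 1119--1152.

\bibitem{G86} M.~Gromov, \emph{Partial differential relations}, Springer, 1986.

\bibitem{GWS21} S.~Gunasekar, B.~Woodworth, and N.~Srebro, \emph{Mirrorless mirror descent: a natural derivation of mirror descent}, AISTATS, 2021, arXiv:2004.01025.

\bibitem{K55} N.~H. Kuiper, \emph{On $C^1$-isometric imbeddings. I, II}, Indag. Math. \textbf{17} (1955), 545--556, 683--689.

\bibitem{LWLA22} Z.~Li, T.~Wang, J.~D. Lee, and S.~Arora, \emph{Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent}, Advances in Neural Information Processing Systems, 2022.

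\bibitem{LNTY} H.~Liu, L.~Nurbekyan, X.~Tian, and Y.~Yang, \emph{Adaptive preconditioned gradient descent with energy}, arXiv:2310.06733.

\bibitem{N54} J.~Nash, \emph{$C^1$ isometric imbeddings}, Ann. of Math. \textbf{60} (1954), 383--396.

\bibitem{ON66} B.~O'Neill, \emph{The fundamental equations of a submersion}, Michigan Math. J. \textbf{13} (1966), 459--469.

\bibitem{RM15} G.~Raskutti and S.~Mukherjee, \emph{The information geometry of mirror descent}, IEEE Trans. Inform. Theory \textbf{61} (2015), 1451--1457.

\bibitem{T11} A.~Takatsu, \emph{Wasserstein geometry of Gaussian measures}, Osaka J. Math. \textbf{48} (2011), 1005--1026.

\end{thebibliography}

\end{document}
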